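# Wireless Power Transfer with an Unknown Population: A Sharp Threshold for Free Riding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Broadcast wireless power is a non-excludable public good. Zhang, Huang and Zhang secure voluntary participation by letting the energy transmitter (ET) switch off unless all energy users (EUs) join, which requires her to know their number. We study what is possible when she knows only the statistical law of the deployment. In our model, anonymous EUs have i.i.d. private types from a finite set, may stay silent, and are located when they answer. The cost grows with the cell's area, the ET must break even in expectation, and every type values the optimal power above its cost per EU. For all Bayesian mechanisms, we reduce asymptotic efficiency to detecting one missing EU at an unknown place. It follows that welfare per EU vanishes in every ergodic deletion-tolerant deployment, including the Poisson model. Our main result concerns a planar grid with Gaussian placement errors of size $\sigma$. There is a constant $\sigma_c\in(0,\infty)$, independent of utilities and costs, such that asymptotic efficiency is attainable if $\sigma<\sigma_c$ and unattainable if $\sigma>\sigma_c$. For every $\sigma$, the optimal revenue per EU in a large cell is of order $1/(1+\sigma)$.

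**Index Terms**—Wireless power transfer, public goods, mechanism design, voluntary participation, stochastic geometry, phase transition.

## 1 Introduction

### 1.1 Motivation

An EU can harvest a broadcast signal without paying for it or announcing that he exists. Zhang, Huang and Zhang [1] deter this with an *all-or-none* scheme: the ET counts the EUs who agree to participate, and transmits only if nobody is missing. The scheme rests on their Assumption 1, that the ET knows the number $K$ of EUs exactly.

An operator usually has weaker knowledge. She may know that devices are scattered at random, or that they were aimed at the points of a grid. Even in the second case $K$ is uncertain, because devices fall on both sides of the cell boundary. We ask whether such knowledge can replace Assumption 1.

### 1.2 Challenges

Counting fails once $K$ fluctuates widely. However, the ET can also see *where* the answers come from, and a silent EU leaves a hole in this pattern. Two difficulties arise. First, the hole can be anywhere, and a false alarm anywhere interrupts the service for everyone. Second, an impossibility result must cover every function of the pattern, including those that exploit the integrality of local counts.

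### 1.3 Solution Approach and Contributions

**Question 1.** *Which knowledge of the population makes efficient voluntary provision possible?*

**Question 2.** *How accurately must a planned deployment be carried out to supply this knowledge?*

Our contributions, all within the model of Section 3, are as follows.

- *Efficiency Criterion.* Efficiency is attainable if one deletion can be detected, with vanishing false alarms, with probability above a cost ratio $\gamma$. It is unattainable if the best such probability is below $\gamma$ (Theorem 1).
- *Collapse.* In every ergodic deletion-tolerant deployment, revenue and welfare per EU tend to zero (Theorem 2).
- *Sharp Threshold.* For a grid with Gaussian errors, a single critical error $\sigma_c$ decides whether efficiency is attainable (Theorem 3).
- *Optimal Revenue.* On both sides of $\sigma_c$, the optimal revenue is linear in the population, and we determine its dependence on $\sigma$ up to constant factors. A positive fraction of the optimal welfare always survives (Theorem 3).

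Section 2 reviews related work and Section 3 gives the model. Section 4 presents the scheme and the criterion. Sections 5 and 6 treat the two kinds of deployment, and Section 7 concludes. The appendices contain the proofs.

## 2 Related Work

Saijo and Yamato [2] proved impossibility results for voluntary participation. Mailath and Postlewaite [3] showed that provision collapses in large economies with independent values that may fall below the cost share. Xi and Xie [4] showed that $\sqrt K$ is the critical growth rate of the cost for dominant-strategy mechanisms. These works assume a known population. Makris [5] studied contribution games with a Poisson population, and [1] sketches a repeated game in which EUs watch their neighbors. We use the bound on individual influence from [3], [6], and the principle that incentives are limited by statistical detectability [7]. Unlike these works, we let the designer use the spatial structure of an unknown population.

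Holroyd and Soo [8] studied deletion tolerance. They showed that in the planar Gaussian perturbed lattice, deleting a *fixed* point is detectable for every $\sigma$. Peres and Sly [9] found a phase transition for that problem in dimensions $d\ge3$. Their proof of undetectability uses random paths with exponential intersection tails, which do not exist in the plane. Our planar transition appears because the deleted point is anywhere in a growing window. We borrow their chain argument for small errors and their binomial splitting of displacements. Weighted counts of the kind used in Proposition 4 also appear in [8].

Hauser et al. [10] predicted, by field theory and simulation, a Berezinskii–Kosterlitz–Thouless-like transition in the distinguishability of planar diffusing particle systems. Our transition is a rigorous counterpart for a different model and observable. The multiscale argument is inspired by Fröhlich and Spencer [11] and by its statistical use by Garban and Sepúlveda [12]. It removes isolated clusters in the manner of Gács [13]. We do not use the theorems of [10]–[13].

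## 3 System Model and Problem Formulation

### 3.1 System Model

*Deployment.* The EUs form a simple point process $\Phi$ in the plane, of finite positive intensity, that is invariant and ergodic under shifts by $\mathbb Z^2$. The ET serves the cell $W_L=[0,L)^2$, where $L\to\infty$ through the integers. Let $\Pi=\Phi\cap W_L$, $K=|\Pi|$ and $\kappa=\mathbb EK$. The ergodic theorem gives $\mathbb E|K/\kappa-1|\to0$.

*Power and Cost.* The ET picks a vector $\mathbf p$ of powers over any number of channels, from a compact set $\mathcal P\ni\mathbf 0$. Her cost is $\kappa c(\mathbf p)$, where $c$ is continuous, $c(\mathbf 0)=0$, and $c>0$ elsewhere.

*Utility of EUs.* Each EU has a private type $\theta$ from a finite set, describing his channel gains and energy needs. Types are i.i.d. with probabilities $\pi_\theta>0$ and are independent of $\Phi$. The utilities $U_\theta:\mathcal P\to[0,B]$ are continuous, with $U_\theta(\mathbf 0)=0$. Let $\bar U=\sum_\theta\pi_\theta U_\theta$.

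*Information.* All laws are common knowledge. An EU knows only his own position and type. He may stay silent, in which case he pays nothing and still harvests. If he answers, the ET measures his position.

**Assumption A.** The function $\bar U-c$ has a unique maximizer $\mathbf p^o$. With $u^o=\min_\theta U_\theta(\mathbf p^o)$, the cost ratio $\gamma=c(\mathbf p^o)/u^o$ lies in $(0,1)$.

We write $w^o=\bar U(\mathbf p^o)-c(\mathbf p^o)>0$. Under Assumption A, an ET who knew $K$ could finance $\mathbf p^o$ with a flat fee and the all-or-none threat. Any loss below is therefore caused by the unknown population.

### 3.2 Example Model

The *planned deployment with error* $\sigma>0$ is
$$\Phi_\sigma=\{X_i=i+\sigma G_i:\ i\in\mathbb Z^2\},$$
where the $G_i$ are independent standard Gaussian vectors. Here $\kappa=L^2$. The EUs are anonymous: neither an EU nor the ET knows the site $i$ at which he was aimed.

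### 3.3 Desirable Mechanism Properties

The ET commits to a mechanism. It maps the positions and type reports of the answering EUs to a possibly random power vector and to integrable taxes, which may be negative. By the revelation principle, we may restrict attention to equilibria in which everyone answers truthfully. We use Bayesian versions of the four properties in [1].

- (E1) *Efficiency*: expected social welfare divided by $\kappa$ tends to $w^o$.
- (E2) *Incentive compatibility*: given his position and type, no EU gains in expectation from a false report.
- (E3) *Voluntary participation*: given his position and type, no EU gains in expectation from silence.
- (E4) *Budget balance*: expected taxes cover the expected cost.

Let $\mathrm{Rev}_L$ be the supremum of expected taxes under (E2)–(E3). Let $\mathrm{SW}_L$ be the supremum of expected welfare under (E2)–(E4). Both are divided by $\kappa$. By the law of large numbers for each type, uniformly over mechanisms,
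$$\kappa^{-1}\,\mathbb E[\text{welfare}]=\mathbb E[\bar U(\mathbf p)-c(\mathbf p)]+o(1).\tag{1}$$
We say that *efficiency is attainable* if $\mathrm{SW}_L\to w^o$.

## 4 Test-and-Transmit Scheme

### 4.1 The Deletion Test

Let $P_L$ be the law of $\Pi$. The law of the answering set when a typical EU stays silent is
$$P_L^-(A)=\kappa^{-1}\,\mathbb E\sum_{x\in\Pi}\mathbf 1\{\Pi\setminus\{x\}\in A\}.$$
Write $\|\cdot\|$ for total variation distance, and define
$$d_L=\|P_L-P_L^-\|,\qquad s=\sup\Big\{\liminf_L P_L^-(A_L):\ P_L(A_L)\to0\Big\}.$$
We call $s$ the *detectability* of the deployment.

### 4.2 Mechanism

Fix an *alarm set* $A$ of finite configurations. Suppose all other EUs answer. Let $y(x)$ and $y^-(x)$ be the probabilities of no alarm when an EU at $x$ answers and stays silent, respectively.

**Mechanism 1 (Test and Transmit).**

- *The message space*: each EU answers or stays silent. Type reports are ignored.
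- *The outcome function*: the ET transmits $\mathbf 0$ if the answering set is in $A$, and $\mathbf p^o$ otherwise. An answering EU at $x$ pays $\min_\theta\{U_\theta(\mathbf p^o)(y(x)-y^-(x))\}$.

Properties (E2) and (E3) hold by construction.

### 4.3 Properties

The next lemma applies to all mechanisms. For a finite configuration $\omega$, let $u_\theta(\omega)$ be the expectation of $U_\theta(\mathbf p)$ when the answering set is $\omega$ and the reports are i.i.d. with law $\pi$.

**Lemma 1.** *For every type $\theta$, uniformly over mechanisms satisfying (E2) and (E3),*
$$\kappa^{-1}\,\mathbb E[\text{taxes}]\le\int u_\theta\,dP_L-\int u_\theta\,dP_L^-+o(1).$$

**Theorem 1 (Efficiency Criterion).** *Suppose Assumption A holds.*

1. *If $s>\gamma$, Mechanism 1 attains efficiency with suitable alarm sets. If $s<\gamma$, no mechanism does.*
2. *We have $\mathrm{Rev}_L\le Bd_L+o(1)$. For each $\eta>0$ there is $C_\eta$, independent of $\Phi$, with $\mathrm{SW}_L\le\eta+C_\eta d_L+o(1)$.*

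The proofs are in Appendices A.1 and A.2. Intuitively, a typical EU's *report* has almost no influence on the power. He pays only for the influence of his *presence*.

## 5 Deletion-Tolerant Deployments

A deployment is *deletion tolerant* [8] if, for every random point $Z$ of $\Phi$, the law of $\Phi\setminus\{Z\}$ is absolutely continuous with respect to that of $\Phi$. Examples are Poisson and Cox processes, including the Thomas and Matérn cluster models. Any deployment whose devices then fail independently with a fixed positive probability is also deletion tolerant.

**Theorem 2 (Collapse).** *Under Assumption A, if the ergodic deployment $\Phi$ is deletion tolerant, then $d_L$, $\mathrm{Rev}_L$ and $\mathrm{SW}_L$ all tend to zero.*

The proof is in Appendix A.3.

## 6 Planned Deployments

### 6.1 The Threshold

**Theorem 3 (Sharp Threshold).** *There are absolute constants $\sigma_c,c_0,C_0\in(0,\infty)$ such that the following holds for $\Phi_\sigma$, for all utilities and costs satisfying Assumption A.*

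1. *If $\sigma<\sigma_c$, then $\mathrm{SW}_L\to w^o$.*
2. *If $\sigma>\sigma_c$, then $\liminf_L\mathrm{SW}_L<w^o$. Moreover, $\limsup_L\mathrm{SW}_L\to0$ as $\sigma\to\infty$.*
3. *For every $\sigma>0$, we have $\liminf_L\mathrm{SW}_L>0$ and*
$$\frac{c_0u^o}{1+\sigma}\le\liminf_L\mathrm{Rev}_L\le\limsup_L\mathrm{Rev}_L\le\frac{C_0B}{1+\sigma}.$$

Positions are essential here. For every $\sigma>0$, the number $K$ is a sum of independent indicators with diverging variance, so the laws of $K$ and $K-1$ merge in total variation. By Lemma 1, a mechanism whose power rule ignores positions raises $o(1)$ per EU.

### 6.2 Analysis of the Deletion Test

Write $s(\sigma)$ for the detectability of $\Phi_\sigma$. From now on, $C$ denotes absolute constants whose values may change.

**Proposition 1.** *If $\sigma$ is small enough, then $s(\sigma)=1$.*

**Proposition 2.** *For every $\sigma$, we have $\limsup_Ld_L\le C/\sigma$.*

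**Proposition 3.** *If $\sigma<\sigma'$ and $s(\sigma')>0$, then $s(\sigma)=1$.*

For the last proposition, let $\varphi(v)=\sin^2(\pi v_1)\sin^2(\pi v_2)$ on $[0,1]^2$, and $\varphi=0$ elsewhere. Let $D^2=\int|\nabla\varphi|^2$, and let $\bar F$ be the standard Gaussian tail function.

**Proposition 4.** *For all $\sigma>0$ and $t\ge0$, there are alarm sets $A_L$, closed under removing points, with*
$$1-P_L(A_L)\to\bar F(t),\qquad 1-P_L^-(A_L)\to\int_{[0,1]^2}\bar F\Big(t+\frac{\varphi(v)}{\sigma D}\Big)dv.$$

Propositions 1, 3 and 4 are proved in Appendices A.4–A.6. Proposition 2 is the main step and occupies Appendix B.

To understand Proposition 2, note that a deletion looks the same as a unit flow of EUs from the hole to the boundary. A *fractional* flow can be spread thinly and hidden in the placement noise, but EUs are indivisible. We show that random circulations, which the ET cannot see, erase the difference between integer and fractional flows.

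**Proof of Theorem 3.** Let $\sigma_c=\sup\{\sigma:s(\sigma)>0\}$. It is positive by Proposition 1. If $\sigma<\sigma_c$, then $s(\sigma)=1$ by Proposition 3. In that case $d_L\to1$, so $\sigma\le C$ by Proposition 2. Hence $\sigma_c<\infty$. Since $s(\sigma)=0$ for $\sigma>\sigma_c$, Theorem 1 and Proposition 2 give parts 1 and 2 and the upper bound in part 3.

For the lower bounds, run Mechanism 1 with the sets of Proposition 4. Let $I(t)$ be the integral there. By (3) in Appendix A.2, the limiting revenue per EU is at least $u^o(\bar F(t)-I(t))$. At $t=0$ this is at least $c_0u^o/(1+\sigma)$.

By dominated convergence, $I(t)/\bar F(t)\to0$ as $t\to\infty$. Fix $t$ with $I(t)<(1-\gamma)\bar F(t)$. For large $L$ the revenue then exceeds the cost, whose limit per EU is $\gamma u^o\bar F(t)$. The welfare per EU tends to $w^o\bar F(t)>0$. ∎

## 7 Conclusion

In this model, an ET need not know how many EUs she serves. What matters is whether she can detect one missing EU. This yields three regimes: collapse for deletion-tolerant deployments, partial provision for a noisy grid, and full efficiency for an accurate grid.

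We do not compute $\sigma_c$ or settle the case $\sigma=\sigma_c$. Just above $\sigma_c$, we prove a welfare loss only along a subsequence of cell sizes. The positive results establish the existence of an equilibrium, and we do not bound the cost of computing the alarm sets. Position-dependent types and EUs who observe their neighbors remain for future work.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\mu$ be the intensity measure of $\Pi$. For $g:\mathcal P\to[0,B]$, let $a_g(x,\theta')$ be the expectation of $g(\mathbf p)$ for an EU at $x$ who reports $\theta'$. Put $\bar a_g(x)=\sum_{\theta'}\pi_{\theta'}a_g(x,\theta')$.

Given $\Pi$, the types $\theta_k$ are independent. Bessel's inequality gives
$$\sum_k\sum_{\theta'}\pi_{\theta'}\big(\mathbb E[g\mid\Pi,\theta_k=\theta']-\mathbb E[g\mid\Pi]\big)^2\le B^2.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\int|a_g(x,\theta')-\bar a_g(x)|\,\mu(dx)\le B\sqrt{\kappa/\pi_{\theta'}}.\tag{2}$$

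Let $t(x,\theta')$ be the expected tax, and let $a^-(x)$ be type $\theta$'s expected utility from silence. Properties (E2) and (E3) give
$$t(x,\theta')\le t(x,\theta)+a_{U_{\theta'}}(x,\theta')-a_{U_{\theta'}}(x,\theta),\qquad t(x,\theta)\le a_{U_\theta}(x,\theta)-a^-(x).$$
Integrating and using (2), the expected taxes are at most $\int(\bar a_{U_\theta}-a^-)\,d\mu+O(\sqrt\kappa)$. Finally,
$$\int\bar a_{U_\theta}d\mu=\mathbb E[Ku_\theta(\Pi)]=\kappa\!\int\! u_\theta\,dP_L+o(\kappa),\qquad\int a^-d\mu=\kappa\!\int\! u_\theta\,dP_L^-.\qquad∎$$

### A.2 Proof of Theorem 1

*Sufficiency.* In Mechanism 1, the tax at $x$ is at least $u^o(y-y^-)-B(y^--y)_+$, and $(y^--y)_+\le1-y$. Also $\int y\,d\mu=\kappa(1-P_L(A))+o(\kappa)$ and $\int y^-d\mu=\kappa(1-P_L^-(A))$. Hence
$$\kappa^{-1}\mathbb E[\text{taxes}]\ge u^o\big(P_L^-(A)-P_L(A)\big)-BP_L(A)-o(1).\tag{3}$$
If $A$ is closed under removing points, then $y^-\le y$ and the term $BP_L(A)$ can be dropped.

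The cost per EU is $\gamma u^o(1-P_L(A))$. If $s>\gamma$, choose $A_L$ with $P_L(A_L)\to0$ and $\liminf P_L^-(A_L)>\gamma$. Then (E4) holds for large $L$ by (3), and (E1) holds by (1).

*Necessity.* Suppose (E1)–(E4) hold. By (1) and uniqueness of $\mathbf p^o$, we have $\mathbf p\to\mathbf p^o$ in probability. Choose $\theta$ with $U_\theta(\mathbf p^o)=u^o$. If $\eta_L\to0$ slowly enough, the sets $A_L=\{u_\theta<u^o-\eta_L\}$ satisfy $P_L(A_L)\to0$. Lemma 1 and (E4) give
$$c(\mathbf p^o)\le u^o-(u^o-\eta_L)\big(1-P_L^-(A_L)\big)+o(1).$$
Therefore $s\ge\gamma$.

*Part 2.* The revenue bound follows from Lemma 1. By compactness, $\bar U-c\le\eta+C'_\eta c$ on $\mathcal P$ for some $C'_\eta$. Combine this with (1) and (E4). ∎

### A.3 Proof of Theorem 2

Consider the measure $A\mapsto\mathbb E\sum_{x\in\Phi\cap W_1}\mathbf 1\{\Phi\setminus\{x\}\in A\}$, normalized to mass one. By deletion tolerance, it has a density $\lambda$ with respect to the law of $\Phi$. Shift invariance gives
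$$P_L^-(A)=\mathbb E\big[\mathbf 1\{\Pi\in A\}\Lambda_L\big],\qquad\Lambda_L=L^{-2}\sum_{z\in W_L\cap\mathbb Z^2}\lambda(\Phi-z).$$
The mean ergodic theorem yields $d_L\le\mathbb E|\Lambda_L-1|\to0$. Now apply Theorem 1. ∎

### A.4 Proof of Proposition 1

Let $P_L^i$ be the law of $\{X_j:j\ne i\}\cap W_L$. By independence, $P_L^-=L^{-2}\sum_i\mathbb P(X_i\in W_L)P_L^i$. The expected number of EUs displaced across the boundary is $O(L)$. Hence, for every $\sigma$,
$$\Big\|P_L^--L^{-2}\sum_{i\in W_L\cap\mathbb Z^2}P_L^i\Big\|\to0.\tag{4}$$

Let $\ell=\sqrt L$, and let $\mathcal I$ be the set of sites at distance at least $\ell$ from the complement of $W_L$. A *chain* is a sequence of distinct sites $z_0\in\mathcal I,z_1,\dots,z_n$ whose length $\sum_j|z_{j+1}-z_j|$ is at least $\ell$. A field $\Delta:\mathbb Z^2\to\mathbb R^2$ is *tame* if, for every chain, $\sum_j|\Delta_{z_j}|$ is less than half the length.

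Let $b=\mathbb Ee^{|G_0|}$. By the Chernoff bound, the probability that $(\sigma G_i)$ is not tame is at most
$$\sum_{\text{chains}}b^{n+1}e^{-\text{length}/(2\sigma)}\le bL^2e^{-\ell/(4\sigma)}\sum_{n\ge1}\Big(b\sum_{z\ne0}e^{-|z|/(4\sigma)}\Big)^n.$$
This tends to zero when $\sigma$ is small. So, with probability tending to one, $(\sigma G_i)$ is tame and $X_z\in W_L$ for all $z\in\mathcal I$. We work on this event.

Raise an alarm at $\omega$ unless there is an injection $\psi:\mathcal I\to\omega$ such that the field $\psi(z)-z$, extended by zero, is tame. The choice $\psi(z)=X_z$ shows that $\Pi$ raises no alarm.

Let $i$ have distance at least $\ell$ from $\mathbb Z^2\setminus\mathcal I$, and suppose that $\Pi\setminus\{X_i\}$ admits such a $\psi$. Put $z_0=i$, and define $z_{j+1}$ by $\psi(z_j)=X_{z_{j+1}}$ as long as $z_j\in\mathcal I$. This successor map is injective and never takes the value $i$. The sites are therefore distinct, eventually leave $\mathcal I$, and form a chain. But
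$$|z_{j+1}-z_j|\le|\psi(z_j)-z_j|+\sigma|G_{z_{j+1}}|,$$
and summing contradicts the tameness of the two fields. There are $(1-o(1))L^2$ such sites $i$, so (4) gives $s(\sigma)=1$. ∎

### A.5 Proof of Proposition 3

We use Borell's reverse hypercontractivity [14], [15] in the following form. Let $G,G'$ be standard Gaussian sequences whose coordinate pairs are independent, each with correlation $\varrho\in[0,1)$. For events $\mathcal B$ determined by $G$ and $\mathcal A$ determined by $G'$,
$$\mathbb P(\mathcal A\cap\mathcal B)\ge\big(\mathbb P(\mathcal A)\mathbb P(\mathcal B)\big)^{1/(1-\varrho)}.\tag{5}$$

*Amplifying the test.* By (4), at error $\sigma'$ there are $b>0$ and alarm sets $A_M$ for the cells $W_M$ with two properties. Their false alarm probabilities $\alpha_M$ tend to zero. For large $M$, the set $\mathcal D_M$ of sites $i\in W_M$ with $P_M^i(A_M)\ge b$ has at least $bM^2$ elements.

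Obtain $\Phi_{\sigma'}=\{X_j'\}$ from $\Phi_\sigma$ by adding independent $N(0,\tau^2\mathrm{Id})$ noise, where $\tau^2=\sigma'^2-\sigma^2$. The standardized displacements have correlation $\varrho=\sigma/\sigma'$.

Let $W_M^+=[-M,2M)^2$. Let $F_M(\omega)$ be the probability that adding this noise to $\omega\cap W_M^+$ and restricting to $W_M$ gives a configuration in $A_M$. The probability that the noise carries some EU from outside $W_M^+$ into $W_M$ is at most $\beta_M=M^2\mathbb P(\tau|G_0|\ge M)\to0$. With $t_M=\sqrt{\alpha_M+\beta_M}$, Markov's inequality gives
$$\mathbb P(F_M(\Phi_\sigma)>t_M)\le t_M.$$

For $i\in\mathcal D_M$, set
$$\mathcal B=\{F_M(\Phi_\sigma\setminus\{X_i\})\le t_M\},\qquad\mathcal A=\{(\Phi_{\sigma'}\setminus\{X'_i\})\cap W_M\in A_M\}.$$
Then $\mathbb P(\mathcal A\cap\mathcal B)\le t_M+\beta_M$ and $\mathbb P(\mathcal A)\ge b$. By (5), $\mathbb P(\mathcal B)\to0$ uniformly over $i\in\mathcal D_M$.

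*Covering the cell.* Fix a small $\eta>0$ and let $M=\lfloor\eta L\rfloor$. Choose $v$ uniformly among the integer vectors with $v+W_M^+\subset W_L$. A site at distance at least $2M$ from the complement of $W_L$ lies in $v+\mathcal D_M$ with probability at least $b\eta^2/2$.

Fix $k$ with $(1-b\eta^2/2)^k\le\eta$. For large $L$, some $k$ translates $v_j+\mathcal D_M$ then cover at least $(1-10\eta)L^2$ sites. Raise an alarm if $F_M(\omega-v_j)>t_M$ for some $j$. The false alarm probability is at most $kt_M\to0$, and (4) gives $s(\sigma)\ge1-10\eta$. Let $\eta\to0$. ∎

### A.6 Proof of Proposition 4

Let $S(\omega)=\sum_{x\in\omega}\varphi(x/L)$. Since $\nabla\varphi$ is Lipschitz,
$$\varphi(X_i/L)=\varphi(i/L)+\sigma\nabla\varphi(i/L)\cdot G_i/L+\epsilon_i,\qquad|\epsilon_i|\le C\sigma^2|G_i|^2/L^2.$$
The remainder vanishes unless $i$ or $X_i$ is in $W_L$, so $\sum_i\mathrm{Var}\,\epsilon_i\to0$. Thus $S(\Pi)-\mathbb ES(\Pi)$ converges in law to $N(0,\sigma^2D^2)$. Deleting $X_i$ lowers $S$ by $\varphi(i/L)+o(1)$ in probability, uniformly in $i$. Take $A_L=\{S<\mathbb ES(\Pi)+t\sigma D\}$ and use (4). ∎

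## Appendix B: Proof of Proposition 2

### B.1 A Lemma on Random Flows

Let $V=\{0,\dots,n-1\}^2$. Let $E$ be the set of edges of $\mathbb Z^2$ with at least one end in $V$, oriented east or north. For a flow $\xi\in\mathbb R^E$, let $\operatorname{div}\xi\in\mathbb R^V$ be inflow minus outflow. Put
$$\Psi(\xi)=\operatorname{div}\lfloor\xi+\tfrac12\rfloor.$$
For every integer flow $k$, we have $\Psi(\xi+k)=\Psi(\xi)+\operatorname{div}k$. Let $\delta_z$ be the indicator of $z\in V$.

**Lemma 2.** *Let each edge be hard independently with probability at most $\varepsilon$, and soft otherwise. Let $h\ge0$ be Lipschitz and compactly supported, with $\int h^3=1$ and $\|h'\|_3\le\varepsilon$. Let $\xi=\xi^1+\xi^2+\xi^3+\xi^4$, where the $\xi^r_e$ are i.i.d. with density $h^3$ on soft edges and are zero on hard edges. Let $Z$ be independent and uniform on $V$.*

*Given the hard edges, the total variation distance between $\Psi(\xi)$ and $\Psi(\xi)-\delta_Z$ has expectation at most $C\varepsilon$, for every $n$.*

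### B.2 Reduction to Lemma 2

We may assume that $\sigma$ is large. Let $a=2\lceil\sigma/2\rceil$, and divide the plane into zones $Q_z=az+[0,a)^2$. Enlarging the observed window cannot decrease total variation. Enlarging it by less than $a$ changes the uniform law on sites in (4) by $o(1)$. So we may take $L=na$.

*Active EUs.* Assign half of the sites of $Q_z$ to the edge going east from $z$, and half to the edge going north. If $i$ is assigned to $(z,z')$, the law of $X_i$ dominates $\alpha$ times the uniform law on $Q_z\cup Q_{z'}$, for an absolute $\alpha>0$. We may thus declare each EU *active* independently with probability $\alpha$, in which case his position has this uniform law.

Edge $e$ has $m_e\sim\mathrm{Bin}(a^2/2,\alpha)$ active EUs. Of these, $B_e\sim\mathrm{Bin}(m_e,\frac12)$ land in the zone of its head. Given the active count $N_z$ of each zone, the active points are independent and uniform in their zones.

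Let $\tilde P^z$ be the law obtained by removing a random active point from $Q_z$, if there is one. We claim that
$$\|P_L^i-\tilde P^z\|\le C/\sigma\qquad\text{for each site }i\in Q_z.\tag{6}$$

Let $N'$ be the active counts without EU $i$. For an integer vector $\nu$, let $\mathcal K(\nu)$ consist of the inactive EUs other than $i$, together with $(\nu_w)_+$ uniform points in each zone $Q_w$. We suppress the restriction to $W_L$. Then $P_L^i$ is the law of $\mathcal K(N')$. Outside the event $N'_z=0$, which has probability at most $C/\sigma$, the law $\tilde P^z$ agrees with that of $\mathcal K(N'-\delta_z)\cup\{X_i\}$.

Condition on $X_i\in Q_w$ and let $\Delta=|w-z|_1$. This event has probability at most $Ce^{-\Delta^2/C}$. On it, the density of $X_i$ is at most $e^{C(1+\Delta)}$ times the uniform density on $Q_w$. We make two replacements.

- Replace $X_i$ by a uniform point of $Q_w$. If $Q_w$ holds $k$ other uniform points, the chi-square divergence between the unordered sets is at most $e^{C(1+\Delta)}/(k+1)$. Since $\mathbb E(k+1)^{-1/2}\le C/\sigma$, the cost in total variation is at most $Ce^{C\Delta}/\sigma$.
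- Replace $N'-\delta_z+\delta_w$ by $N'$. This shifts the binomial counts by $\pm1$ along a path of $\Delta$ edges. A unit shift of $\mathrm{Bin}(k,\frac12)$ costs its largest atom, which is at most $(k+1)^{-1/2}$. The expected cost is at most $C\Delta/\sigma$.

Summing over $w$ proves (6).

*Smoothing.* Let $m=2\lfloor\alpha a^2/8\rfloor$, so that $\mathbb P(m_e<m)\le C/\sigma$. When $m_e\ge m$, split off $m$ of the trials in $B_e$, and write their sum as $m/2+J_e$. Define $h$ by
$$h(t)^3\propto e^{-8t^2/m}\min\{1,(2-|t|m^{-5/8})_+\}^3.$$
Differentiation gives $\|h'\|_3\le C/\sqrt m$.

A sum of four independent variables with density $h^3$ is supported on $|t|\le8m^{5/8}$. Its density is at most $1+C/m$ times the $N(0,m/4)$ density $\phi$. For $|j|\le9m^{5/8}$, Stirling's formula and Taylor expansion show that both $\mathbb P(J_e=j)$ and $\int_{j-1/2}^{j+1/2}\phi$ equal
$$\phi(j)\big(1+O(m^{-1}+j^2m^{-2}+j^4m^{-3})\big)=\phi(j)\big(1+O(m^{-1/2})\big).$$
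So the law of $J_e$ is a mixture that gives weight $1-C/\sigma$ to the law of the rounded sum.

Call $e$ soft if $m_e\ge m$ and $J_e$ is drawn from this component. Reveal the inactive points, the hard edges, and all parts of the counts other than the $J_e$ on soft edges. On $V$, the vector $N$ then equals $\Psi(\xi)$ plus a revealed vector. Hence $P_L$ and $\tilde P^z$ arise from $\Psi(\xi)$ and $\Psi(\xi)-\delta_z$ through the same Markov kernel. Lemma 2 with $\varepsilon=C/\sigma$ gives
$$\Big\|P_L-n^{-2}\sum_{z\in V}\tilde P^z\Big\|\le C/\sigma.$$
Together with (4) and (6), this proves Proposition 2. ∎

### B.3 Proof of Lemma 2

We may assume that $\varepsilon$ is below any fixed absolute constant. Call the centers of the unit squares with a corner in $V$ *faces*. Each $e\in E$ has a left face and a right face, joined by the dual segment $e^*$. For a function $\chi$ on faces, let $\operatorname{curl}\chi(e)=\chi(\text{left})-\chi(\text{right})$. Then $\operatorname{div}\operatorname{curl}\chi=0$, so $\Psi(\xi+\operatorname{curl}\chi)$ depends on $\chi$ only modulo 1.

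**Step 1: Extracting a uniform variable.** Let $\zeta$ be a finite vector with i.i.d. entries of density $h^3$. Let $g$ be a fixed vector, and let $3\varepsilon|g|_2\le q\le1$. Then $\zeta$ can be generated as
$$\zeta=Y+IUg,\qquad I\in\{0,1\},\quad\mathbb P(I=0)=q,\tag{7}$$
where $U$ is uniform on $[0,1)$ and independent of $(Y,I)$.

This is trivial for $g=0$, so let $g\neq0$. The Fisher information of $h^3$ is $9\int hh'^2\le9\varepsilon^2$, by Hölder's inequality. The coordinate scores are independent and centered, so the joint density $\rho$ satisfies $\int|\partial_g\rho|\le3\varepsilon|g|_2$. Cut each line parallel to $g$ into segments $\{y+tg:0\le t<1\}$, and replace $\rho$ on each segment by its infimum there. This removes mass at most $\int|\partial_g\rho|$ and leaves a mixture of uniform laws on segments. Scaling it down to mass $1-q$ proves (7).

We call an application of (7) a *trial*, and say that it succeeds if $I=1$.

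**Step 2: Clearing single faces.** Color the faces as a chessboard. Faces of one color share no edge. At each face $y$ whose edges are all soft, run a trial with $g=\operatorname{curl}\mathbf 1_y$ and failure probability $6\varepsilon$. Use $\xi^1$ for black faces and $\xi^2$ for white faces.

A face is *cleared* if its trial succeeds. Let $S_0$ be the set of all other faces. Then $\mathbb P(y\in S_0)\le10\varepsilon$, and $S_0$ contains both faces of each hard edge.

**Step 3: Clearing clusters.** Set $q=2^{-43}$, $\ell_0=4$, and
$$r_j=8^{j+2}\ell_j,\qquad R_j=2^{j+3}r_j,\qquad\ell_{j+1}=16R_j=2^{4j+13}\ell_j.$$

A *level-$j$ cluster* is a nonempty set $\Gamma\subset S_j$ of diameter at most $\ell_j$ whose distance from $S_j\setminus\Gamma$ exceeds $2R_j$. Its *center* is its lexicographically first face. Its *island* is the disc of radius $r_j$ about the center. Each cluster receives $j+1$ trials, specified below, each failing with probability $q$. It is cleared if one succeeds. Removing the cleared clusters from $S_j$ gives $S_{j+1}$.

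The discs of radius $R_j$ about the level-$j$ centers are disjoint. Let $T_j:\mathbb R^2\to\mathbb R^2$ be the identity outside them. Inside each, let it act radially by
$$t\mapsto\frac{(t-2r_j)_+}{1-\eta_j},\qquad\eta_j=\frac{2r_j}{R_j}=2^{-j-2}.$$
This map is $(1-\eta_j)^{-1}$-Lipschitz and moves points by at most $2r_j$.

Let $T^{(j)}=T_{j-1}\circ\dots\circ T_0$, with $T^{(0)}$ the identity. Since $\prod_j(1-\eta_j)\ge\frac12$, the map $T^{(j)}$ is 2-Lipschitz. It moves points by at most $\ell_j$. It is also constant on each island of level $i<j$, because $T^{(i)}$ maps that island into the disc of radius $2r_i$ that $T_i$ collapses.

For a level-$j$ cluster $\Gamma$ with center $y_\Gamma$, trial $t\in\{1,\dots,j+1\}$ uses $g=\operatorname{curl}\chi$, where
$$\chi(y)=\min\Big\{1,\Big(2-\frac{|T^{(j)}y-y_\Gamma|}{8^t\ell_j}\Big)_+\Big\}.$$
The function $\chi$ equals 1 on $\Gamma$, vanishes on $S_j\setminus\Gamma$, and is constant on every island of lower level. We apply (7) to $\xi^3$ on the support of $g$. Three checks show that this is legitimate.

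- *The norm is bounded.* If $g(e)\ne0$, then $e^*$ lies in the annulus about $y_\Gamma$ with radii $\frac12 8^t\ell_j$ and $3\cdot8^t\ell_j$. Also $|g(e)|\le2/(8^t\ell_j)$. Hence $|g|_2\le C$, and $3\varepsilon|g|_2\le q$.
- *The coordinates are unused.* The annuli of level $j$ are disjoint and lie in their islands. The dual segments used at lower levels lie in lower islands, where $\chi$ is constant.
- *The edges are soft.* The two faces of a hard edge are adjacent members of $S_0$, so they are cleared together. Either they lie in one lower island, or both are in $\Gamma$, or both are in $S_j\setminus\Gamma$. In each case $g$ vanishes on the edge.

For large $j$, a nonempty $S_j$ is itself a cluster. Hence all faces are cleared after finitely many levels, almost surely.

**Step 4: The hidden circulation.** The cleared single faces and cleared clusters partition the faces into *blocks*. For a block $\Gamma$, let $\chi_\Gamma$ and $U_\Gamma$ be the function and the uniform variable of its first successful trial. Let $\mathcal G$ record the hard edges and all randomness used to generate $\xi^1,\xi^2,\xi^3$, except the $U_\Gamma$. Then
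$$\xi=Y^*+\operatorname{curl}H+\xi^4,\qquad H=\sum_\Gamma U_\Gamma\chi_\Gamma,\tag{8}$$
with $Y^*$ determined by $\mathcal G$. The construction never inspects a uniform variable. So, given $\mathcal G$, the $U_\Gamma$ are i.i.d. uniform and independent of $\xi^4$.

Order the blocks by level, with the single faces of Step 2 first. Each $\chi_\Gamma$ equals 1 on $\Gamma$, vanishes on later blocks, and is constant on each earlier block. Reading the values of $H$ from the last block to the first gives the following fact.

> (U) Given $\mathcal G$, the function $H \bmod 1$ is uniform on the group of $\mathbb R/\mathbb Z$-valued functions that are constant on each block.

**Step 5: Most vertices are good.** Call $z\in V$ *good* if $\operatorname{dist}(z,S_j)>\ell_{j+1}$ for all $j$.

Each trial has a fixed failure probability given the past. We may therefore compute the law of $(S_j)$ by attaching independent coins to the faces, with each cluster using the level-$j$ coins of its center. By induction, the event $y\in S_j$ depends only on edges and coins within distance $\ell_j/4$ of $y$. Indeed, membership of $y$ in a cluster is decided by $S_j$ within distance $\ell_j+2R_j$, and $\ell_j+2R_j+\ell_j/4\le\ell_{j+1}/4$.

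Let $b_j=\max_y\mathbb P(y\in S_j)$. If $y\in S_{j+1}$, then either its cluster failed every trial, or $y$ lies in no cluster. In the second case, the part of $S_j$ within distance $\ell_j/2$ of $y$ is not a cluster. So some $y'\in S_j$ satisfies $\ell_j/2<|y-y'|\le\ell_{j+1}/4$. For each such $y'$, the events $y\in S_j$ and $y'\in S_j$ are independent. Hence
$$b_{j+1}\le b_j\big(q^{j+1}+\ell_{j+1}^2b_j\big).$$
With $x_j=\ell_{j+1}^2b_j$, this becomes $x_{j+1}\le2^{8j+34}x_j(q^{j+1}+x_j)$. Since $x_0\le C\varepsilon\le q$, induction gives $x_j\le2^{-8j}x_0$. Therefore
$$\mathbb P(z\text{ is not good})\le9\sum_jx_j\le C\varepsilon.\tag{9}$$

**Step 6: Replacing a deletion by a fractional flow.** Let $T$ be the composition of all the $T_j$, and let $z$ be good. The map $T_j$ moves only points at distance more than $R_j$ from $z$, and moves them by at most $2r_j$. So the segment from $y$ to $T_jy$ stays at distance at least $(1-\eta_j)|y-z|$ from $z$. It follows that $|Ty-z|\ge|y-z|/2$, and that $T$ is homotopic to the identity in $\mathbb R^2\setminus\{z\}$.

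Let $2\pi f^z(e)$ be the change of $\arg(Ty-z)$ as $y$ runs along $e^*$ from right to left. This flow has three properties.

- $\operatorname{div}f^z=-\delta_z$. The net outflow at a vertex is the winding number about $z$ of the image of the dual square around that vertex, and the homotopy preserves winding numbers.
- $f^z=0$ on hard edges, since their dual segments lie in islands.
- $|f^z(e)|\le C/(1+\operatorname{dist}(e,z))$, since $T$ is 2-Lipschitz and $|Ty-z|\ge|y-z|/2$.

Let $u(y)=\arg(Ty-z)/(2\pi)\in[0,1)$. This function is constant on each block. The flow $f^z-\operatorname{curl}u$ is integer-valued and has divergence $-\delta_z$. By (8),
$$\Psi(\xi)-\delta_z=\Psi\big(Y^*+\operatorname{curl}(H-u)+\xi^4+f^z\big).$$
By (U), replacing $H-u$ with $H$ does not change the conditional law of the right side.

Thus, given $\mathcal G$, a single Markov kernel sends $\xi^4$ to $\Psi(\xi)$ and sends $\xi^4+f^z$ to $\Psi(\xi)-\delta_z$, for every good $z$.

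**Step 7: Hiding the fractional flow.** For $t\in\mathbb R$, let $h_t=\min\{h(\cdot-t),2h\}$. We have $\|h(\cdot-t)-h\|_3\le\varepsilon|t|$. Where $h(\cdot-t)>2h$, we have $h(\cdot-t)\le2|h(\cdot-t)-h|$. Also $|h_t^3-h^3|\le7h^2|h(\cdot-t)-h|$ everywhere. With Hölder's inequality, these give
$$1-\int h_t^3\le8\varepsilon^3|t|^3,\qquad\int\frac{(h_t^3-h^3)^2}{h^3}\le49\varepsilon^2t^2.$$
Expanding around $h^3$, and using $\int h_t^3\le1$ and the Cauchy–Schwarz inequality, we obtain
$$\int\frac{h_t^3h_{t'}^3}{h^3}\le1+49\varepsilon^2|tt'|.\tag{10}$$

Condition on $\mathcal G$. Let $\lambda$ be the fraction of good vertices, and put
$$\Lambda=n^{-2}\sum_{z\text{ good}}\ \prod_{e\text{ soft}}\frac{h_{f^z(e)}(\xi^4_e)^3}{h(\xi^4_e)^3}.$$
The measure with density $\Lambda$ relative to the law of $\xi^4$ is dominated by $n^{-2}\sum_{z\text{ good}}\mathrm{Law}(\xi^4+f^z)$. By Step 6, the conditional distance between $\Psi(\xi)$ and $\Psi(\xi)-\delta_Z$ is therefore at most $\mathbb E(1-\Lambda)_+$.

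The decay of $f^z$ gives
$$\sum_e|f^z(e)|^3\le C,\qquad\sum_e|f^z(e)f^w(e)|\le C\log\frac{4n}{1+|z-w|}.$$
The first bound yields $\mathbb E\Lambda\ge\lambda(1-C\varepsilon^3)$. The second, with (10), yields
$$\mathbb E\Lambda^2\le n^{-4}\sum_{z,w\text{ good}}\Big(\frac{4n}{1+|z-w|}\Big)^{C\varepsilon^2}\le\lambda^2+C\varepsilon^2.$$
The last inequality uses $x^\eta\le1+\eta x$ for $0\le\eta\le1$, and the fact that $n/(1+|z-w|)$ has bounded average over $V\times V$. Hence
$$\mathbb E(1-\Lambda)_+\le1-\mathbb E\Lambda+\sqrt{\operatorname{Var}\Lambda}\le1-\lambda+C\varepsilon.$$
Averaging over $\mathcal G$ and applying (9) completes the proof. ∎
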